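# Polymorphism in Diffeological Spaces via Contractibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the diffeological semantics of differentiable programming extends beyond simple types, when function types must denote spaces of all smooth maps. We show that a set of non-empty Hausdorff diffeological spaces can serve as the base types of such a model of impredicative polymorphism if and only if each of them is smoothly contractible. This holds for both System F and System F$_\omega$. Thus polymorphism is compatible with the standard reals, but not with the circle, nor with reals together with variants that satisfy their $\eta$-law. We extend the gluing proof of correctness for automatic differentiation to our model. A second version of the model interprets every type as a convenient vector space. Finally, we show that a single positive inductive type over reals, products, variants, lists and functions, strictly positive or not, exists in diffeological spaces exactly when erasing the reals gives one that exists in sets.

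## 1 Introduction

Huot, Staton and Vákár [10] interpret a higher order language in the category $\mathbf{Diff}$ of diffeological spaces, and use the interpretation to verify automatic differentiation (AD). They choose $\mathbf{Diff}$ for three reasons: it contains the usual real line, it has spaces of smooth functions, and it has disjoint unions. Their language is simply typed, and its inductive types are polynomial.

This paper asks how much richer the types can be. For two kinds of extension we find the exact boundary.

**Polymorphism and differentiation.** The running example of [10] assembles neural networks from combinators that are schematic in a type $P$ of parameters. With polymorphism a library can hide that type:
$$\mathrm{Net}\,\alpha\,\beta=\forall\gamma.\,\big(\forall P.\,P\to(\alpha\times P\to\beta)\to\gamma\big)\to\gamma .$$
A network that outputs networks then has type $\mathrm{Net}\,\alpha\,(\mathrm{Net}\,\beta\,\delta)$. Generic code is now instantiated at quantified types, so the polymorphism is impredicative.

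There is good reason to expect that $\mathbf{Diff}$ cannot interpret this. Reynolds [18] showed that polymorphism has no model in sets and all functions. Sets form a full subcategory of $\mathbf{Diff}$ that is closed under function spaces. Nor can we turn to general recursive domain equations: the map $x\mapsto x+1$ has no fixed point, so diagonalization rules out a space $X\cong\mathbf{Diff}(X,\mathbb R)$.

We show that the obstruction is homotopical. In any diffeological model of polymorphism, every non-empty type is contractible. For Hausdorff base types there is no other obstruction. So the first two reasons for choosing $\mathbf{Diff}$ are compatible with polymorphism, and the third is not.

**From contractions to impredicativity.** We would like to define $\forall\alpha.\tau$ as a space of families indexed by all types. The difficulty is that this space must be small enough to be one of the indices.

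We equip each type with a smooth homotopy from the identity to a constant map. Along the way it passes through idempotents whose images have bounded cardinality. Since the homotopy is smooth, a point is the limit of its images under the idempotents, which bounds the size of the type. Each type former increases the bounds by one step. We compensate by running the homotopy twice as fast, and this is possible because it ends at a single point.

**Related work and context.** Vákár [21] extends [10] to recursive types by adding an order to each diffeological space and passing to partial maps. Lucatelli Nunes and Vákár [14] verify AD for recursive types and ML-style polymorphism using $\omega$-cpos, whose morphisms need not be smooth. Blute, Ehrhard and Tasson [6] model the simply typed differential calculus in convenient vector spaces. We know of no earlier classical model of impredicative polymorphism with the standard reals and all smooth maps at function types.

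Outside the smooth setting, polymorphism has models in domains [7], in constructive set theory [16], and in topological domains [5], the last by way of realizability. Our construction uses ZFC and no realizability. Several of its ingredients are known:

- The definition of $\forall$ by relations is due to Reynolds [17]. Reflexive graphs at higher kinds appear in Hasegawa [9] and Atkey [4].
- Sequences of projections go back to Scott's $D_\infty$. Relations closed under them appear in [1,3], and contractive type formers in [15].
- Our negative result starts from the terms of Reynolds and Plotkin [18,19]. Like Hurkens [11], we work directly with a weak fixed point equation.

**Summary of contributions.**

- Every non-empty type in a diffeological model of System F is contractible (Th. 1). Hence the full language of [10], with its $\beta\eta$-laws, has no polymorphic extension in $\mathbf{Diff}$ (Cor. 1).
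- Every set of contractible Hausdorff spaces lies in a diffeological model of F$_\omega$ (Th. 2).
- Forward AD is correct in this model for programs from tuples of reals to reals (Th. 3). In a version of the model, differentiation is itself a polymorphic function (Th. 4).
- If we keep variants and give up polymorphism, we can say exactly which positive inductive types, with one type variable, exist (Th. 5). One of them solves $X\cong\mathbf{Diff}(\mathbf{Diff}(X,\mathbb R),\mathbb R)$.

## 2 A polymorphic language and its models

**Rudiments of diffeology.** A *diffeological space*, or just a *space*, is a set $X$ with a collection of maps from open subsets of Euclidean spaces to $X$, called *plots*. The plots include the constant maps and are closed under smooth reparametrization and gluing. A map is *smooth* if it sends plots to plots. The category $\mathbf{Diff}$ is cartesian closed, and it has all limits and colimits, computed on underlying sets [12]. We regard a set as a *discrete* space, whose plots are locally constant.

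A subset of $X$ is *open* if its preimage under every plot is open. Smooth maps are continuous for this topology, and "Hausdorff" and "closed" refer to it. A space with a jointly injective family of smooth maps into Hausdorff spaces is Hausdorff. So Hausdorff spaces are closed under subspaces, products and function spaces. They are also closed under disjoint unions.

Write $\pi_0X$ for the set of classes of points joined by smooth paths. For a set $I$, the space $\mathbf{Diff}(X,I)$ is the discrete space $I^{\pi_0X}$. We call $X$ *contractible* if it is non-empty and there is a smooth $H:\mathbb R\times X\to X$ with $H_0=\mathrm{id}$ and $H_1$ constant. For manifolds this is the usual notion.

Throughout, $\chi:\mathbb R\to\mathbb R$ is a smooth function with $\chi(s)=0$ for $s\le\frac12$ and $\chi(s)=1$ for $s\ge1$.

**Language.** Let $b$ range over a set of base types that includes $\mathbf{real}$. The kinds and type constructors of F$_\omega$ are
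$$K,L::={*}\mid K\to L,$$
$$\tau,\sigma::=\alpha\mid b\mid\tau_1\times\dots\times\tau_k\mid\tau\to\sigma\mid\forall\alpha{:}K.\tau\mid\lambda\alpha{:}K.\tau\mid\tau\,\sigma .$$
Constructors are identified up to $\beta\eta$-conversion, and those of kind $*$ are *types*.

The terms are those of [10, §2], with type annotations: real constants, $+$, multiplication, the sigmoid, tuples and functions. We add type abstraction $\Lambda\alpha{:}K.t$ and instantiation $t[\sigma]$, with the usual typing rules and $\beta\eta$-laws. System F is the fragment in which every constructor has kind $*$.

Each language has a cartesian closed syntactic category. Its objects are closed types, and its morphisms are terms $x:\tau\vdash t:\sigma$ modulo $\beta\eta$.

**Definition 1.** A *diffeological model* of a language is a functor $[\![-]\!]$ from its syntactic category to $\mathbf{Diff}$ that preserves finite products and exponentials, and that interprets $\mathbf{real}$ and its operations in the standard way, up to isomorphism.

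The definition makes no assumption about how $\forall$ is interpreted.

## 3 Polymorphism forces contractibility

For a space $B$, let $T_B$ be the functor $X\mapsto\mathbf{Diff}(\mathbf{Diff}(X,B),B)$. For a smooth map $f$, let $\mathrm{rk}(f)$ be the cardinality of the image of $\pi_0f$. Composing $f$ with other maps, on either side, cannot increase its rank.

**Lemma 1.** *If $B$ has at least two components, then $\mathrm{rk}(T_Bf)>\mathrm{rk}(f)$ for every smooth $f$.*

*Proof.* Choose smooth maps $i:2\to B$ and $r:B\to2$ with $r\circ i=\mathrm{id}$. Define $e:T_2X\to T_BX$ and $e':T_BX\to T_2X$ by
$$e(z)(k)=i(z(r\circ k)),\qquad e'(z)(k)=r(z(i\circ k)).$$
Then $T_2f=e'\circ T_Bf\circ e$, so $\mathrm{rk}(T_Bf)\ge\mathrm{rk}(T_2f)$.

Now $T_2f$ is the map of discrete spaces obtained by applying the contravariant powerset functor twice to $\pi_0f$. That functor exchanges injections and surjections. Hence $\mathrm{rk}(T_2f)=2^{2^{\mathrm{rk}(f)}}$. ∎

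**Theorem 1 (Necessity).** *In a diffeological model of System F, every closed type denotes an empty or a contractible space.*

*Proof.* Let $\tau$ be a closed type and put $B=[\![\tau]\!]$. Write $T\sigma=(\sigma\to\tau)\to\tau$ and $Tg=\lambda z.\lambda k.\,z(k\circ g)$. The model sends $T$ to $T_B$. Following Reynolds, define
$$\begin{aligned}
W&=\forall\alpha.(T\alpha\to\alpha)\to\alpha,\\
\mathrm{in}&=\lambda z.\Lambda\alpha.\lambda f.\,f\big(T(\lambda w.\,w[\alpha]\,f)\,z\big):TW\to W,\\
\mathrm{out}&=\lambda w.\,w[TW]\,(T\,\mathrm{in}):W\to TW.
\end{aligned}$$
Put $\delta=\mathrm{in}\circ\mathrm{out}$. By $\beta$-reduction, $\mathrm{out}\circ\mathrm{in}=T\,\mathrm{in}\circ T\,\mathrm{out}=T\delta$. Therefore
$$T(\delta^{n+1})=\mathrm{out}\circ\delta^n\circ\mathrm{in}\qquad(n\ge0).$$
If $B$ had two components, Lemma 1 would give
$$\mathrm{rk}[\![\delta^n]\!]\ \ge\ \mathrm{rk}\big(T_B[\![\delta^{n+1}]\!]\big)\ >\ \mathrm{rk}[\![\delta^{n+1}]\!]$$
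for all $n$. There is no infinite descending sequence of cardinals, so every closed type has at most one component.

Apply this to $\tau\to\tau$. If $B$ is non-empty, a smooth path in $\mathbf{Diff}(B,B)$ joins the identity to a constant map. Such a path is a contraction. ∎

For example, the circle, the rotation group $SO(3)$ and the space $\biguplus_n\mathbb R^n$ of lists cannot be types, even as base types with no operations. Reinterpreting variants does not help either.

**Corollary 1.** *System F with reals and with variants satisfying their $\beta\eta$-laws has no diffeological model.*

*Proof.* Let $\mathbf{bool}$ be the variant with two nullary constructors, and let $g=\lambda x.\,\mathbf{if}\ x\ \mathbf{then}\ 1\ \mathbf{else}\ 0$. For a variable $k:\mathbf{real}\to\mathbf{real}$, the laws give
$$k(g\,x)=\mathbf{if}\ x\ \mathbf{then}\ k\,1\ \mathbf{else}\ k\,0 .$$
So for smooth $k$, the map $k\circ[\![g]\!]$ depends only on $k(0)$ and $k(1)$. Comparing $k(y)=y^2-y$ with $k=0$ shows that $[\![g]\!]$ takes values in $\{0,1\}$. It takes both values, so $[\![\mathbf{bool}]\!]$ is disconnected. This contradicts Theorem 1. ∎

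A converse to Theorem 1 needs some separation assumption. Let $B$ have two points, with all maps as plots. It is contractible, but $T_B$ acts on underlying sets as the double powerset. The descending sequence above, with points counted in place of components, shows that $B$ is not a type in any model.

## 4 Semantics of polymorphism

Fix a contractible Hausdorff space $B_b$ for each base type $b$, with $B_{\mathbf{real}}=\mathbb R$. Put $\kappa_0=1$, and choose strong limit cardinals
$$2^{\aleph_0}<\kappa_1<\kappa_2<\cdots$$
with $|B_b|\le\kappa_1$ for all $b$. (A cardinal $\kappa$ is a strong limit if $\mu<\kappa$ implies $2^\mu<\kappa$. ZFC provides arbitrarily large ones.) Let $\kappa_\infty=\sup_n\kappa_n$ and $\theta=2^{\kappa_\infty}$. We view each cardinal as the set of smaller ordinals.

**Layered spaces.** These will be the denotations of types.

**Definition 2.** A *layered space* is a non-empty Hausdorff space $A$, whose points are elements of $\theta$, together with a smooth map $h:\mathbb R\times A\to A$. For $n\ge0$, write $p_n=h_{2^{-n}}$ and $A_n=p_n(A)$. We require:

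- (L1) $h_0=\mathrm{id}$, and $h_s=p_0$ for $s\ge1$;
- (L2) $p_m\circ p_n=p_{\min(m,n)}$;
- (L3) $A_n\subseteq\kappa_n$.

So $\{0\}=A_0\subseteq A_1\subseteq\cdots$ are smooth retracts of $A$. A point $a$ is determined by the sequence $(p_na)_n$, because it is the unique limit of that sequence. Condition (L3) asks for an inclusion so that the layers of different spaces can be compared by equality.

*Example 1.* Let $H$ be a contraction of $B_b$. Name the points of $B_b$ by elements of $\kappa_1$, with $0$ naming the value of $H_1$, and put $h_s=H_{\chi(s)}$. Then $p_0$ is constant and $p_n=\mathrm{id}$ for $n\ge1$. So $B_b$ is a layered space.

**Definition 3.** An *admissible relation* $R:A\leftrightarrow B$ between layered spaces is a non-empty subset of $A\times B$ that is closed under $h_s\times h_s$ for every $s$.

Such a relation contains $(0,0)$. We write
$$R_n=R\cap(A_n\times B_n)=(p_n\times p_n)(R).$$
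The diagonal $\Delta_A$ is admissible.

For a finite word $w=s_1\dots s_k$ of reals, put $h_w=h_{s_1}\circ\dots\circ h_{s_k}$. The *$n$-th truncation* of $A$ consists of the subspace $A_n$ and the family of maps $p_n\circ h_w:A_n\to A_n$, indexed by all words $w$. Write $A=_nA'$ if the $n$-th truncations are equal. Write $R=_nR'$ if the sources are related by $=_n$, so are the targets, and $R_n=R'_n$.

**Semantic kinds.** The next definition isolates what we need in order to quantify over a kind. A map is *non-expansive* if it preserves each of the equivalences $=_n$.

**Definition 4.** A *semantic kind* has a set of *objects* and a set of *relations* $R:A\leftrightarrow B$ between objects. Each object has a relation $\Delta_A:A\leftrightarrow A$. For each $n\ge0$ there is an equivalence $=_n$ on objects and on relations. We require:

- (K1) $=_{n+1}$ refines $=_n$, and source, target and $\Delta$ are non-expansive.
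- (K2) $=_n$ has fewer than $\kappa_{n+1}$ classes.
- (K3) For each $n$ there is a non-expansive operation which, given $R:A\leftrightarrow B$ and $B'=_nB$, returns a relation $\mathrm{tr}_n(R,B'):A\leftrightarrow B'$ with $\mathrm{tr}_n(R,B')=_nR$.

A *morphism* is a pair of non-expansive maps, on objects and on relations, that commutes with source, target and $\Delta$. It need not commute with $\mathrm{tr}_n$.

**Lemma 2.** *Layered spaces and admissible relations form a semantic kind $\mathcal U$.*

*Proof.* They form sets because all points lie in $\theta$.

(K1) We have $p_n\circ h_w=p_{n+1}\circ h_{2^{-n}}\circ h_w$. So the $(n+1)$-th truncation determines the $n$-th. The rest is immediate.

(K2) A truncation consists of a subset of $\kappa_n$, a set of plots, and continuum many self-maps. The number of truncations, and of relations between them, is bounded by a finitely iterated exponential of $\kappa_n+2^{\aleph_0}$. This is less than $\kappa_{n+1}$.

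(K3) Since $B_n=B'_n$, we can define
$$R'=\mathrm{tr}_n(R,B')=\{(h^A_wa,\;h^{B'}_wb)\mid(a,b)\in R_n,\ w\text{ a word}\}.$$
This relation is admissible. For $m\ge n$,
$$R'_m=\{(p_mh^A_wa,\;p_mh^{B'}_wb)\mid(a,b)\in R_n,\ w\text{ a word}\}.\tag{1}$$
When $m=n$ we may replace $B'$ by $B$ in (1). The set is then $R_n$, by admissibility of $R$ and by taking the empty word. So $R'=_nR$, which also shows that $\mathrm{tr}_n$ preserves $=_m$ for $m\le n$.

For $m>n$, formula (1) depends only on $R_n$ and on the $m$-th truncations of $A$ and $B'$. So $\mathrm{tr}_n$ preserves $=_m$ in this case too. ∎

**Lemma 3.** *The category of semantic kinds is cartesian closed.*

*Proof.* Finite products are componentwise. The objects of the exponential $L^K$ are the morphisms $K\to L$. A relation $\Phi:F\leftrightarrow G$ is a non-expansive map that sends each $R:A\leftrightarrow B$ to a relation $\Phi R:FA\leftrightarrow GB$. We put $\Delta_F(R)=FR$.

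Let $F=_nF'$ mean that $FR=_nF'R$ for all $R$. Let $\Phi=_n\Phi'$ mean that their sources are related by $=_n$, so are their targets, and $\Phi R=_n\Phi'R$ for all $R$. Then (K1) is clear.

The class of $F$ is determined by the map that it induces on classes of relations. The class of $\Phi$ is determined by three such maps. Since $\kappa_{n+1}$ is a strong limit, (K2) follows. For (K3), put
$$\mathrm{tr}_n(\Phi,G')(R)=\mathrm{tr}_n(\Phi R,\;G'B)\qquad\text{for }R:A\leftrightarrow B.$$
By (K3) for $L$, this is non-expansive in $R$, $\Phi$ and $G'$, and it is related to $\Phi$ by $=_n$.

Evaluation sends $(F,A)$ to $FA$ and $(\Phi,R)$ to $\Phi R$. The transpose of $H:J\times K\to L$ sends an object $A$ to the morphism given by $B\mapsto H(A,B)$ and $R\mapsto H(\Delta_A,R)$. It sends a relation $Q$ to $R\mapsto H(Q,R)$. These are morphisms, and the transpose is the only morphism whose evaluation is $H$. ∎

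**Type formers.** Each type former is given by a space $C$, a homotopy on $C$, and an action on relations.

- *Products.* Let $C=A^1\times\dots\times A^k$ and $h_s(a^1,\dots,a^k)=(h_{2s}a^1,\dots,h_{2s}a^k)$. Relations act componentwise.

- *Functions.* Let $C=\mathbf{Diff}(A,B)$ and $h_sf=h_{2s}\circ f\circ h_{2s}$. Given relations $R$ and $Q$, relate $f$ to $g$ when $(f\times g)(R)\subseteq Q$.

- *Quantification over a semantic kind $K$.* For a morphism $F:K\to\mathcal U$, let $C$ be the subspace
$$\Big\{u\in\prod_{A}FA\ \Big|\ (u_A,u_B)\in FR\text{ for all }R:A\leftrightarrow B\Big\}$$
of the product over all objects of $K$. Put $(h_su)_A=h_{2s}u_A$. This family lies in $C$ because each $FR$ is admissible. Given $\Phi:F\leftrightarrow G$, relate $u$ to $v$ when $(u_A,v_B)\in\Phi R$ for all $R:A\leftrightarrow B$.

In each case $C$ is Hausdorff and $h$ is smooth. The new $p_0$ is built from the old $p_0$, and the new $p_{n+1}$ from the old $p_n$. So (L1) and (L2) hold. The set $C_0$ has exactly one point: the tuple, function or family that is everywhere $0$.

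The relations just defined relate these zero points and are closed under the homotopies. For functions, if $f$ and $g$ are related and $(a,b)\in R$, then $(h_{2s}a,h_{2s}b)\in R$, and hence $(h_{2s}fh_{2s}a,\,h_{2s}gh_{2s}b)\in Q$.

Each former also sends diagonals to diagonals. For quantification, families related by $\Delta_F$ are equal, as we see by taking $R=\Delta_A$. Conversely, each $u\in C$ is related to itself by the definition of $C$.

It remains to arrange (L3). The following lemma is what makes impredicativity possible.

**Lemma 4.** *Let $C$ be obtained by quantifying $F:K\to\mathcal U$, and let $u\in C_{n+1}$. If $A=_nB$, then $u_A=u_B$.*

*Proof.* Let $R=\mathrm{tr}_n(\Delta_A,B)$. Then $R=_n\Delta_A$, and so $FR=_nF\Delta_A=\Delta_{FA}$. Since $u\in C_{n+1}$, we have $u_A\in(FA)_n$ and $u_B\in(FB)_n$. Therefore $(u_A,u_B)\in(FR)_n=(\Delta_{FA})_n$. ∎

**Lemma 5.** *After a renaming of points, the type formers are morphisms $\mathcal U^k\to\mathcal U$, $\mathcal U\times\mathcal U\to\mathcal U$ and $\mathcal U^K\to\mathcal U$.*

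*Proof.* A point of $C_{n+1}$ is determined by its *description at level $n$*, defined as follows.

- A tuple is described by itself, an element of $\kappa_n^k$.
- A function $f=p_n\circ f\circ p_n$ is described by its restriction $A_n\to B_n$, a partial function on $\kappa_n$.
- A family is described by a function from the $=_n$-classes of objects of $K$ to $\kappa_n$. This uses Lemma 4.

The descriptions lie in a set $E_n$ that depends on the type former but not on its arguments. By (K2) and the strong limit property, $|E_n|<\kappa_{n+1}$. For each former, fix injections $E_n\to\kappa_{n+1}\setminus\kappa_n$.

Name the point of $C_0$ by $0$. Name each point of $C_{n+1}\setminus C_n$ by the image of its description at level $n$. Points are determined by their projections, so at most $\kappa_\infty^{\aleph_0}\le\theta$ points remain. Give them distinct names in $\theta\setminus\kappa_\infty$, chosen once for each tuple of arguments. Now $C$ is a layered space, and we transport the relations along this renaming.

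For non-expansiveness, suppose that $C$ and $C'$ are built from arguments related by $=_n$. We show that $C=_{n+1}C'$. Write $2w$ for the word $w$ with its entries doubled, and $\bar w$ for its reversal.

For quantification, $C_{n+1}$ consists of the families with $u_A\in(FA)_n$ and $(u_A,u_B)\in(FR)_n$ for all $R:A\leftrightarrow B$. Its diffeology is induced from $\prod_A(FA)_n$. The map $p_{n+1}h_w$ acts on each component as $p_nh_{2w}$. All these data are the same for $C'$. Products are treated in the same way.

For functions, restriction is a diffeomorphism $C_{n+1}\cong\mathbf{Diff}(A_n,B_n)$, with inverse $g\mapsto g\circ p_n$. Under it, $p_{n+1}h_w$ becomes
$$g\mapsto(p_nh_{2w})\circ g\circ(p_nh_{2\bar w}).$$
Again these data depend only on the $n$-th truncations of the arguments.

In every case the resulting identification of $C_{n+1}$ with $C'_{n+1}$ commutes with $p_0,\dots,p_n$ and preserves descriptions at all levels up to $n$. So it preserves names, and $C=_{n+1}C'$.

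Finally, two functions in layer $n+1$ are related exactly when their restrictions send $R_n$ into $Q_n$. Two families in layer $n+1$ are related exactly when $(u_A,v_B)\in(\Phi R)_n$ for all $R$. Tuples are similar. So the actions on relations also send $=_n$ to $=_{n+1}$. ∎

**Types and terms.** We can now prove the main theorem.

**Theorem 2 (Characterization).** *Let $(B_b)_b$ be a set-indexed family of non-empty Hausdorff spaces with $B_{\mathbf{real}}=\mathbb R$. The following are equivalent.*

1. *Every $B_b$ is contractible.*
2. *F$_\omega$ has a diffeological model with $[\![b]\!]\cong B_b$ for all $b$.*
3. *System F has such a model.*

*Proof.* A model of F$_\omega$ restricts to System F, and (3) implies (1) by Theorem 1. So assume (1).

Interpret $*$ as $\mathcal U$, arrow kinds as exponentials, and a context $\Theta$ of type variables as a product. A constructor $\Theta\vdash\tau:K$ denotes a morphism $[\![\Theta]\!]\to[\![K]\!]$. Base types denote the spaces of Example 1, with their diagonals. Type formers are interpreted by Lemma 5, and type-level abstraction and application by Lemma 3. As in any cartesian closed category, substitution denotes composition, and convertible constructors have equal denotations. From now on we suppress the renamings of points.

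For a term $\Theta;\Gamma\vdash t:\tau$ and each object $A$ of $[\![\Theta]\!]$, we define a smooth map $[\![t]\!]_A:[\![\Gamma]\!]A\to[\![\tau]\!]A$. In the same induction on $t$ we prove that, for every $R:A\leftrightarrow B$,
$$(\gamma,\gamma')\in[\![\Gamma]\!]R\quad\Longrightarrow\quad([\![t]\!]_A\gamma,\,[\![t]\!]_B\gamma')\in[\![\tau]\!]R.\tag{2}$$
Variables, tuples and functions are interpreted by the cartesian closed structure of $\mathbf{Diff}$. For them, (2) is the usual argument for logical relations. The operations on reals satisfy (2) because $[\![\mathbf{real}]\!]R$ is equality. The remaining clauses are
$$[\![\Lambda\alpha.t]\!]_A\gamma=\big([\![t]\!]_{(A,X)}\gamma\big)_X,\qquad[\![t[\sigma]]\!]_A\gamma=\big([\![t]\!]_A\gamma\big)_{[\![\sigma]\!]A}.$$

In the first clause, $\alpha$ does not occur in $\Gamma$, and $[\![\Gamma]\!]\Delta_A$ is equality. So (2) for $t$, at the relations $(\Delta_A,Q)$, shows that the family belongs to the quantified type. It is smooth in $\gamma$ because each component is. Property (2) for $\Lambda\alpha.t$ is (2) for $t$ at the relations $(R,Q)$.

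The second clause composes with a smooth projection. Here (2) follows by specializing the relation on the quantified type to $[\![\sigma]\!]R$.

An induction on terms shows that the semantics commutes with substitution of types and of terms. The $\beta\eta$-laws for products and functions hold in $\mathbf{Diff}$. Those for $\forall$ say that projection recovers the components of a family, and that a family is determined by its components. Restricting to closed types gives a diffeological model. ∎

Variants and lists are still available through their Church encodings, with their $\beta$-laws. As Theorem 1 predicts, the Church booleans are connected: the homotopy moves both truth values to $0$.

## 5 Differentiation in the model

In this section $\mathbf{real}$ is the only base type.

**Correctness of AD by gluing.** The macro $\mathcal D$ of [10] sends $\mathbf{real}$ to $\mathbf{real}\times\mathbf{real}$. It replaces each operation by its version on dual numbers and commutes with all other constructs. We let it fix type variables and commute with the new constructs as well. For example,
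$$\mathcal D(\forall\alpha.\tau)=\forall\alpha.\mathcal D\tau,\qquad\mathcal D(t[\sigma])=(\mathcal Dt)[\mathcal D\sigma].$$
It commutes with substitution, so it preserves conversion and typing.

The next statement could also be obtained from normalization. Our purpose is to show that the semantic proof of [10] survives impredicativity.

**Theorem 3 (Correctness of $\mathcal D$).** *Let $x_1,\dots,x_n:\mathbf{real}\vdash t:\mathbf{real}$ be a term of F$_\omega$. In the model of §4, for all smooth $f_1,\dots,f_n:\mathbb R\to\mathbb R$,*
$$[\![\mathcal Dt]\!]\circ(f_1,f_1',\dots,f_n,f_n')=(g,g'),\qquad\text{where }g=[\![t]\!]\circ(f_1,\dots,f_n).$$

*Proof.* We define *gluings* between two objects of $[\![K]\!]$ by induction on the kind $K$. At $*$, a gluing between $A$ and $B$ is any relation between smooth curves in $A$ and smooth curves in $B$. At $K\to L$, a gluing between $F$ and $G$ is a function that takes objects $A,B$ and a gluing $S$ between them, and returns a gluing between $FA$ and $GB$.

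An environment $\rho$ assigns such a triple $(A,B,S)$ to each type variable. Write $\rho_0$ and $\rho_1$ for its first and second components. We define a gluing $S^\rho_\tau$ between $[\![\tau]\!]\rho_0$ and $[\![\mathcal D\tau]\!]\rho_1$. Variables are read from $\rho$, and products are componentwise. The other clauses are
$$\begin{aligned}
S^\rho_{\mathbf{real}}&=\{(f,(f,f'))\mid f:\mathbb R\to\mathbb R\text{ smooth}\},\\
S^\rho_{\tau\to\sigma}&=\{(u,v)\mid(x\mapsto u(x)(a(x)),\ x\mapsto v(x)(b(x)))\in S^\rho_\sigma\text{ for all }(a,b)\in S^\rho_\tau\},\\
S^\rho_{\forall\alpha.\tau}&=\{(u,v)\mid(x\mapsto u(x)_A,\ x\mapsto v(x)_B)\in S_\tau^{\rho,(A,B,S)}\text{ for all }(A,B,S)\},\\
S^\rho_{\lambda\alpha.\tau}&=\big((A,B,S)\mapsto S_\tau^{\rho,(A,B,S)}\big),\\
S^\rho_{\tau\,\sigma}&=S^\rho_\tau\big([\![\sigma]\!]\rho_0,\,[\![\mathcal D\sigma]\!]\rho_1,\,S^\rho_\sigma\big).
\end{aligned}$$
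By induction on constructors, this definition commutes with substitution. Hence it is invariant under conversion.

We claim that, for every term $t$, the pair $([\![t]\!]_{\rho_0},[\![\mathcal Dt]\!]_{\rho_1})$ sends related curves to related curves. We use induction on $t$. For the operations this is the chain rule, and the simply typed cases are those of [10, Th. 1]. For $\Lambda\alpha.t$, apply the induction hypothesis to every extension of $\rho$. For $t[\sigma]$, specialize to the triple $([\![\sigma]\!]\rho_0,[\![\mathcal D\sigma]\!]\rho_1,S^\rho_\sigma)$. The theorem is the case in which the variables and the result have type $\mathbf{real}$. ∎

**Derivatives at all types.** In [10], vector space models are set aside because they fit badly with variants. Polymorphism excludes variants anyway, so it is natural to return to them.

We use the following facts about *convenient vector spaces* [13, Ch. I, §§2–3]. With smooth maps, they form a full subcategory of $\mathbf{Diff}$, and they are Hausdorff. They are closed under products, closed linear subspaces and spaces of smooth maps, each with the diffeology that it has in $\mathbf{Diff}$. The derivative
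$$\partial(f)(x)(v)=\tfrac{d}{ds}\big|_{s=0}f(x+sv)$$
exists and is smooth in $(f,x,v)$. The derivative of a smooth curve in a closed linear subspace lies in that subspace.

**Theorem 4.** *F$_\omega$ has a diffeological model in which every type is a convenient vector space and $\partial$ is a point of*
$$[\![\forall\alpha.\forall\beta.(\alpha\to\beta)\to\alpha\to\alpha\to\beta]\!].$$

*Proof.* Repeat §4 with three changes:

- A layered space is a convenient vector space whose maps $h_s$ are linear and commute with each other.
- An admissible relation must also be a closed linear subspace.
- The $n$-th truncation also records the linear structure of $A_n$.

For $\mathbb R$, take $h_s(x)=(1-\chi(s))x$. Properties (K1) and (K2) hold as before. Since $h_w$ commutes with $p_n$, the relation $\mathrm{tr}_n(R,B')$ is now just $R_n$. This is a closed linear subspace of $A\times B'$: it is cut out by the conditions $p_na=a$, $p_nb=b$ and $(a,p_nb)\in R$. So (K3) holds.

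Give the type formers their pointwise linear structure. They preserve linearity and commutativity of the homotopies. Quantified types, and all the constructed relations, are intersections of preimages of closed linear subspaces under smooth linear maps. So they are closed linear subspaces. The identifications in Lemma 5 are linear. Hence the rest of §4 applies unchanged.

Finally, let $R$ and $Q$ be admissible, suppose $(f\times g)(R)\subseteq Q$, and take $(x,y),(v,w)\in R$. The curve $s\mapsto(f(x+sv),g(y+sw))$ lies in $Q$, and so does its derivative at $0$. Thus $\partial$ preserves all admissible relations, as required. ∎

## 6 Keeping variants: positive inductive types

We now return to the language of [10], with variants and lists and without polymorphism. Let $\tau$ be built from $\mathbf{real}$ and one variable $\alpha$ by products, variants, lists and functions. Suppose that $\alpha$ is *positive*: each occurrence lies to the left of an even number of arrows. Then $\tau$ defines a functor $F:\mathbf{Diff}\to\mathbf{Diff}$. Its *erasure* $\bar F:\mathbf{Set}\to\mathbf{Set}$ is defined by reading $\mathbf{real}$ as a singleton.

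**Lemma 6.**

1. *$F$ preserves Hausdorff spaces, and sends smooth families of maps to smooth families.*
2. *There is a smooth family of natural transformations $m_r:F\to F$, for $r\in\mathbb R$, with $m_1=\mathrm{id}$. For sets $I$ there are natural smooth maps $z:\bar FI\to FI$ and $c:FI\to\bar FI$ such that*
$$c\circ z=\mathrm{id},\qquad z\circ c=m_0,\qquad m_r\circ z=z.$$

*Proof.* We use induction on $\tau$, treating covariant and contravariant subexpressions together. Each type former preserves (1).

For (2), at $\mathbf{real}$ let $m_r$ multiply by $r$, let $z$ select $0$, and let $c$ be the unique map. At $\alpha$ all three are identities. At products, variants and lists they act componentwise. At function types put
$$m_r(f)=m_r\circ f,\qquad z(g)=z\circ g\circ c,\qquad c(f)=c\circ f\circ z.$$
The only equation that is not immediate is $z\circ c=m_0$. We have $z(c(f))=m_0\circ f\circ m_0$. The map $m_0\circ f$ factors through a discrete space, so it is constant along each path $r\mapsto m_rx$. Hence $m_0\circ f\circ m_0=m_0\circ f$. ∎

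We use one theorem about sets: a functor $G:\mathbf{Set}\to\mathbf{Set}$ has an initial algebra whenever $|GI|\le|I|$ for some set $I$ [20,2].

**Theorem 5 (Existence of inductive types).** *For $F$ as above, the following are equivalent.*

1. *$F$ has an initial algebra in $\mathbf{Diff}$.*
2. *$FX\cong X$ for some space $X$.*
3. *$\bar F$ has an initial algebra in $\mathbf{Set}$.*

*Proof.* (1) implies (2) by Lambek's lemma. Given (2), put $I=\pi_0X$. Choosing a point in each component makes $I$ a retract of $X$. So $\bar FI$ is a retract of $FI$, which is a retract of $FX\cong X$. Applying $\pi_0$ gives $|\bar FI|\le|I|$, and (3) follows.

Now let $\iota:\bar FI\to I$ be an initial algebra. Put $e=z\circ\iota^{-1}:I\to FI$ and $a=\iota\circ c:FI\to I$. Then
$$a\circ e=\mathrm{id},\qquad e\circ a=m_0,\qquad m_r\circ e=e.$$

*Step 1: a chain and its cocones.* Form the usual ordinal-indexed chain with $Y_0=I$, $Y_{\xi+1}=FY_\xi$, and colimits at limit ordinals. Its maps $j_{\xi,\eta}$ satisfy $j_{0,1}=e$ and $j_{\xi+1,\eta+1}=Fj_{\xi,\eta}$.

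For any algebra $b:FB\to B$, there is exactly one $g:I\to B$ with $g=b\circ Fg\circ e$. To see this, let $\varepsilon:|B|\to B$ be the identity map from the underlying set of $B$. By naturality of $z$, the equation says that $g$ is a homomorphism from $\iota$ to the $\bar F$-algebra $b\circ F\varepsilon\circ z$ on $|B|$.

By transfinite induction there is therefore a unique cocone $g_\xi:Y_\xi\to B$ with $g_{\xi+1}=b\circ Fg_\xi$. Suppose that some $j_{\xi,\xi+1}$ is invertible. Then its inverse makes $Y_\xi$ an algebra, and $g_\xi$ is a homomorphism. Any homomorphism from $Y_\xi$ restricts to a cocone satisfying the same recursion, so this algebra is initial. It remains to find such a $\xi$.

Let $q^n_\xi:Y_\xi\to Y_n$ be the cocone of the algebra $F^na:FY_n\to Y_n$. The map $F^na$ is also a homomorphism $Y_{n+1}\to Y_n$, so $q^n_\xi=F^na\circ q^{n+1}_\xi$ by uniqueness. Applying $F$ gives
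$$q^{n+1}_{\xi+1}=Fq^n_\xi.$$
Since $a\circ e=\mathrm{id}$, we have $q^0_0=\mathrm{id}$. Hence $q^n_n=\mathrm{id}$ for all $n$.

*Step 2: homotopies.* Define smooth families of maps $h^\xi_s:Y_\xi\to Y_\xi$ by
$$h^0_s=\mathrm{id},\qquad h^{\xi+1}_s=m_{1-\chi(s)}\circ F(h^\xi_{2s}).$$
They commute with the chain, because $m_r$ is natural and $m_r\circ e=e$. So they induce a family at each limit stage, which is smooth because $\mathbb R\times-$ preserves colimits. Always $h^\xi_0=\mathrm{id}$. We claim that
$$h^\xi_{2^{-n}}=j_{n,\xi}\circ q^n_\xi\qquad(\xi\ge n).\tag{3}$$

For $n=0$ we prove $h^\xi_s=j_{0,\xi}\circ q^0_\xi$ for all $s\ge1$, by induction on $\xi$. It holds for $\xi=0$, and the successor step is
$$h^{\xi+1}_s=m_0\circ Fj_{0,\xi}\circ Fq^0_\xi=Fj_{0,\xi}\circ e\circ a\circ Fq^0_\xi=j_{0,\xi+1}\circ q^0_{\xi+1}.$$
Since $\chi(2^{-n-1})=0$, applying $F$ to (3) gives (3) for $n+1$ and $\xi+1$. At a limit stage, the two sides agree on all earlier stages from $n$ onwards, so they are equal. This proves the claim.

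*Step 3: convergence.* We show by induction that $Y_\xi$ is Hausdorff and that $q_\xi=(q^n_\xi)_n:Y_\xi\to\prod_nY_n$ is injective.

For finite $\xi$, use Lemma 6(1) and $q^n_n=\mathrm{id}$. At an infinite successor, $Y_\xi$ is Hausdorff by Lemma 6(1). A point $y$ is then the unique limit of the points $h^\xi_{2^{-n}}y$, and by (3) these are determined by $q_\xi y$. At a limit stage, any two points come from a common earlier stage. So $q_\xi$ is injective, and it follows that $Y_\xi$ is Hausdorff.

We may therefore identify the $Y_\xi$ with an increasing chain of subsets of the fixed set $\prod_nY_n$, carrying increasing sets of plots. There is only a set of such structures. So some $j_{\xi,\xi+1}$ is an isomorphism. ∎

*Example 2.* The erasure of $(\alpha\to\mathbf{real})\to\mathbf{real}$ is constant. So there is a Hausdorff space $X\cong\mathbf{Diff}(\mathbf{Diff}(X,\mathbb R),\mathbb R)$. The inductive type for $(\alpha\to\mathbf{real})\to\mathbf{list}(\mathbf{real})$ exists for the same reason. The one for $(\alpha\to\mathbf{list}(\mathbf{real}))\to\mathbf{list}(\mathbf{real})$ does not, since its erasure is $I\mapsto\mathbb N^{\mathbb N^I}$.

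**Corollary 2.** *Suppose that $\bar F$ has an initial algebra. Add $\mu\alpha.\tau$, its constructor and its fold to the language of [10], and let $\mathcal D$ commute with them. Then the equation of Theorem 3 holds for this language.*

*Proof.* Let $F'$ be the functor of $\mathcal D\tau$. Its erasure is isomorphic to $\bar F$, so $F$ and $F'$ have initial algebras $M$ and $M'$.

The gluing category of [10] has as objects triples $(X,X',S)$, where $S$ relates curves in $X$ to curves in $X'$. It is bicartesian closed with lists, and its projection to $\mathbf{Diff}\times\mathbf{Diff}$ preserves this structure [10, Prop. 1]. So $\tau$ defines an endofunctor $G$ on it that lies over $(F,F')$.

Call a relation $S$ *stable* if the two constructors form a morphism $G(M,M',S)\to(M,M',S)$. The relation of $G(M,M',S)$ is monotone in $S$, so there is a least stable relation $S_\mu$. For any $G$-algebra, the preimage of its relation under the two folds is stable, and so contains $S_\mu$. Hence constructors and folds preserve the logical relation. The other cases of the induction on terms are those of [10]. ∎

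## 7 Discussion and future work

**Summary.** A non-empty Hausdorff space can be a type in a diffeological model of polymorphism exactly when it is contractible. A positive inductive type of the form in §6 exists exactly when its erasure does. In both results, the only obstruction is a counting argument on connected components. When that obstruction is absent, a smooth homotopy bounds the size of the spaces involved.

**Beyond F$_\omega$.** The construction cannot be extended to Girard's System U, which has impredicative polymorphism at the level of kinds. That system has terms $L_n$ with $L_n[\tau]f=f(L_{n+1}[\tau]f)$ [8]. Taking $f(x)=x^2+1$ would give reals with $x_n=x_{n+1}^2+1$ for all $n$. Then $1\le x_{n+1}\le x_n-\frac34$ for all $n$, which is impossible.

**Parametricity.** Our polymorphic functions preserve admissible relations only. This does not make Church encodings initial, and Corollary 1 shows that no diffeological model can achieve that for the booleans. We do not know whether Theorem 4 can be strengthened to all closed linear relations.

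**Other spaces and types.** We have not classified the non-Hausdorff spaces that can be types. We have also not treated nested inductive types, coinductive types or dependent types.
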